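\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\Us}{U_{\mathrm s}}
\newcommand{\Vs}{V_{\mathrm s}}
\newcommand{\Rs}{R_{\mathrm s}}
\newcommand{\Un}{U_{\mathrm n}}
\newcommand{\Vn}{V_{\mathrm n}}
\DeclareMathOperator{\diag}{diag}

\title{Mixed Dynamics Without Singular Vector Tracking:\\ Short Proofs of the Lazy/Active Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide shallow linear network trains lazily or actively according to the scale of its initial weights. Tu, Aranguri and Jacot described this transition with two theorems: a self-consistent formula for the gradient flow of the learned matrix, and a phase diagram for low-rank denoising by gradient descent. We give short and elementary proofs of both. The first follows from one matrix inequality, which holds at initialization and is preserved by the flow. The second is proven directly on the gradient descent iterates, without following singular vectors or comparing to a flow. Both results come out stronger. The error in the self-consistent formula does not grow with the weights, and the test error in the active regime satisfies a smaller bound, from an earlier time, with no dependence on the gaps between the signal singular values.
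\end{abstract}

\section{Introduction}

Linear networks are the simplest models that display both the lazy regime, where training is governed by a fixed kernel \cite{JGH,COB}, and the active regime, where the network learns features and prefers low-rank solutions \cite{SMG}. Tu, Aranguri and Jacot \cite{TAJ} showed that for a network of width $w$ with Gaussian weights of variance $\sigma^2$, the two regimes are separated by a single threshold. Singular values of the learned matrix move lazily below $\sigma^2w$ and actively above it. From this they deduced which scalings of $w$ and $\sigma^2$ let gradient descent recover a low-rank matrix from a noisy observation.

Their statements are simple, but the proofs are long. The first theorem is obtained by inverting a coupled pair of cubic matrix equations. The second requires differentiating the singular vectors of the learned matrix, propagating their alignment through several stages of training, and then passing from the self-consistent flow to gradient flow (GF) and on to gradient descent (GD). In this paper we show that none of these steps is needed.

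\subsection{Contributions}

We reprove Theorems 1 and 2 of \cite{TAJ}, and keep their numbering.
\begin{itemize}
\item \textbf{Mixed dynamics.} The Gram matrices of the two layers stay within $O(\sigma^2\sqrt{wd})$ of their self-consistent approximations at all times, where $d$ is the dimension. The proof takes half a page and replaces both the weak and the strong bound of \cite{TAJ}.
\item \textbf{Phase diagram.} The lazy half is a single induction. The active half is one induction, which keeps three quantities bounded, followed by three scalar linear recursions. Neither half uses Theorem \ref{thm:mixed}.
\end{itemize}
The only outside results we use are the standard bound on the extreme singular values of a Gaussian matrix, Weyl's inequality and the Eckart--Young theorem.

\subsection{Previous Works}

When the invariant $W_1W_1^T-W_2^TW_2$ is zero \cite{ACH} or a multiple of the identity \cite{TFHV,Kunin,Domine,MBB}, the dynamics of the product $W_2W_1$ close exactly. A wide Gaussian initialization satisfies neither condition.

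For general initializations, Zhang and Peyr\'e \cite{ZP} write the joint Gram matrix of the two layers as a congruence of its initial value by an indefinite orthogonal matrix. They use this to transport lower bounds and prove convergence, and they note that the layer Gram matrices can be eliminated for special values of the invariants. Our proof of Theorem \ref{thm:mixed} uses the same representation to transport a two-sided quadratic inequality. It can be read as a sharpening of the weak bound of \cite{TAJ}, which also compares squares. Passing from a difference of squares to a difference of positive matrices is classical, see e.g.\ \cite{vHA}.

Our treatment of the active regime follows the scheme of Ye and Du \cite{YD}. From them we take the splitting into signal and noise columns, the half-sum and half-difference of the two factors, the Frobenius norm estimate on the half-difference, and the succession of a growth stage and a contraction stage. Their theorem concerns an exactly low-rank target, with width equal to the rank and a step size tied to the initialization. Jiang, Chen and Ding \cite{JCD} removed these three restrictions. Their result asks for an initialization smaller than a fixed negative power of $d+w$, so it does not reach the lazy/active boundary. We shorten the scheme by replacing the two discrete eigenvalue lemmas \cite[Lemmas 3.2 and 3.3]{YD} with the identities \eqref{eq:S} and \eqref{eq:factor}, and we add a Frobenius bound on the noise block, which lets it cover the whole active region. Unlike \cite{YD,JCD}, we treat the rank and the condition number as constants, as \cite{TAJ} does.

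In the lazy regime we use the familiar argument that a geometrically decaying residual leaves the weights no time to move \cite{DZPS,COB}.

\subsection{Setup}

The network represents the matrix $A_\theta=W_2W_1$, with $W_1\in\mathbb R^{w\times d_{in}}$ and $W_2\in\mathbb R^{d_{out}\times w}$. All weights start i.i.d.\ $\mathcal N(0,\sigma^2)$. Given a continuously differentiable cost $C$, GF is
\begin{equation}\label{eq:GF}
\partial_tW_1=-W_2^T\nabla C(A_\theta),\qquad \partial_tW_2=-\nabla C(A_\theta)W_1^T,
\end{equation}
and GD is its Euler scheme with learning rate $\eta$. In terms of $C_1=W_1^TW_1$ and $C_2=W_2W_2^T$, GF gives
\[
\partial_tA_\theta=-C_2\nabla C(A_\theta)-\nabla C(A_\theta)C_1 .
\]
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Lazy and Balanced Dynamics}

Two idealized cases guide the proofs. In the lazy dynamics $C_1$ and $C_2$ are frozen at $\sigma^2wI$. For the mean squared error (MSE), $A_\theta$ then travels on a straight line to its target, and picks up signal and noise at the same rate.

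In the balanced dynamics $C_1^2=A_\theta^TA_\theta$ and $C_2^2=A_\theta A_\theta^T$. After rescaling time, a weight $p$ aligned with a target singular value $a$ obeys $\partial_tp=p(a-p^2)$. This equation is linear in $p^{-2}$:
\[
\partial_t\,p^{-2}=-2a\,p^{-2}+2 .
\]
We will see that a discrete version of it holds as an inequality for one well-chosen singular value, with no alignment assumption.

\section{Mixed Lazy/Balanced Dynamics}

The mixed dynamics of \cite{TAJ} interpolate between these two cases, by replacing $C_1$ and $C_2$ with
\[
\hat C_1=\sqrt{A_\theta^TA_\theta+\sigma^4w^2I},\qquad \hat C_2=\sqrt{A_\theta A_\theta^T+\sigma^4w^2I}.
\]
Let $d=\max\{d_{in},d_{out}\}$. The standing assumption $w\gg d$ of \cite{TAJ} can be relaxed to $w\ge200d$.

\begin{thm}\label{thm:mixed}
Let $w\ge200d$. With probability at least $1-2e^{-d}$, for every cost $C$, at every time $t$ of GF, and for $i=1,2$,
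\[
\|C_i(t)-\hat C_i(t)\|\ \le\ 35\,\sigma^2\sqrt{wd}\ \le\ \min\Big\{\tfrac52\,\sigma^2w,\ 105\sqrt{\tfrac dw}\,\|C_1(t)\|\Big\}.
\]
\end{thm}

\begin{proof}[Proof outline]
Let $G$ be the Gram matrix of the columns of $[W_1,W_2^T]$, and $J=\diag(I,-I)$. The inequality
\[
\pm(GJG-\sigma^4w^2J)\preceq35\sigma^2\sqrt{wd}\;G
\]
holds at initialization. GF transforms its two sides by the same congruence, so it holds at all times. Its diagonal blocks compare $C_i^2$ with $\hat C_i^2$, and we test them on an eigenvector of $C_i-\hat C_i$. The details are in Appendix \ref{app:mixed}.
\end{proof}

The minimum on the right is the bound of \cite{TAJ}. The middle term shows that the error bound available at initialization remains valid however large the weights become.

\subsection{Phase Diagram for MSE}

Let $A^*$ be a $d\times d$ matrix of rank $K$ with singular values $a_1d\ge\dots\ge a_Kd>0$, where $K$ and the $a_i$ do not depend on $d$. Let the noise $E$ satisfy $\|E\|\le c_0d^\delta$ for some $\delta<1$. The network is trained by GD on the cost
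\[
C(A)=\frac1{d^2}\|A-(A^*+E)\|_F^2,
\]
with $w=d^{\gamma_w}$, $\sigma^2=d^{\gamma_{\sigma^2}}$ and $d\to\infty$. The regime is decided by the sign of $\Delta=1-\gamma_{\sigma^2}-\gamma_w$.

\begin{thm}\label{thm:phase}
Assume $\gamma_w>1$ and $2\gamma_{\sigma^2}+\gamma_w<0$. For large $d$, the following holds with probability at least $1-2e^{-d}$.
\begin{itemize}
\item \textbf{Lazy ($\Delta<0$).} If $\eta\ll d^2/(\sigma^2w)$ and $\|E\|_F\ge c_1d$ for a constant $c_1>0$, then there is a constant $c>0$ such that at every step $t$,
\[
\frac1{d^2}\|A_{\theta(t)}-A^*\|_F^2\ \ge\ \frac{1-o(1)}{2d^2}\min\{\|A^*\|_F^2,\|E\|_F^2\}\ \ge\ c .
\]
\item \textbf{Active ($\Delta>0$).} If $\eta\ll d$ and $L$ is any constant, then at every step $t$ with
\begin{equation}\label{eq:window}
\frac{\Delta}{2a_K}\le\frac{\eta t}{d\log d}\le L
\end{equation}
we have
\[
\frac1{d^2}\|A_{\theta(t)}-A^*\|_F^2=O\Big(\sigma^4w+\frac{\sigma^2w}{d}+\frac{\|E\|^2}{d^2}+\frac{\sigma^4w^2\log^2d}{d^2}\cdot\frac{\|E\|_F^2}{d^2}\Big).
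\]
When $\|E\|=O(\sqrt d)$, this is $O\big(\sigma^4w+\sigma^2w/d+1/d\big)$.
\end{itemize}
\end{thm}

Let us check that this contains Theorem 2 of \cite{TAJ}. The statement there leaves the size of the noise implicit. Its proof takes $\|E\|=O(\sqrt d)$, and its lazy constant is $\frac1{3d^2}\min\{\|A^*\|_F^2,\|E\|_F^2\}$, which is bounded below only if $\|E\|_F\ge c_1d$. Noise with i.i.d.\ standard Gaussian entries has both properties with high probability. In the active regime, the bound of \cite{TAJ} is
\[
O\Big(\sigma^4w+\frac{\sigma^4w^2\log^2d}{d^2}+d^{-1/2}+\frac{\sigma^2w}{d}+\eta^2\frac{\log^2d}{d^2}\Big),
\]
which is implied by ours. It is asserted at a step $t$ with
\[
\frac{\eta t}{d\log d}=\frac{\Delta}{a_K}+\frac{2\max(1,2\Delta)}{c(a_1,\dots,a_K)}+\frac{\max(1,2\Delta)}{2a_K}+O\Big(\frac{\log\log d}{\log d}\Big),
\]
where $c(a_1,\dots,a_K)>0$ depends on the gaps between the $a_i$. The right side tends to a constant that is at least $2\Delta/a_K$, so this step lies in the window \eqref{eq:window} for a suitable $L$. This remains true if the factor $2$ in $\nabla C$ is absorbed into $\eta$, as in the appendix of \cite{TAJ}.

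\begin{rem}
The gaps disappear because the proof never separates the $K$ signal directions from one another. It follows only the slowest of them, through the smallest singular value of a $w\times K$ matrix. The term in $\eta$ disappears because in the last stage the discretization error is proportional to the residual, and so decays with it.
\end{rem}

\section{Conclusion}

Both theorems use the randomness only through one fact: the columns of $[W_1,W_2^T]$ start out almost orthogonal and of almost equal length. GF preserves a quadratic consequence of this fact, which gives the mixed dynamics. For GD on the MSE, it gives every signal direction a positive starting size, and this is all that recovery requires. Theorem \ref{thm:mixed} remains a statement about GF, as in \cite{TAJ}, and we do not address the boundary $\Delta=0$ or the widths $w<d$.

\begin{thebibliography}{99}

\bibitem{ACH} S.~Arora, N.~Cohen, and E.~Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. \emph{ICML}, 2018.

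\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{COB} L.~Chizat, E.~Oyallon, and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.

\bibitem{Domine} C.~Domin\'e et al. From lazy to rich: Exact learning dynamics in deep linear networks. arXiv:2409.14623, 2024.

\bibitem{DZPS} S.~S. Du, X.~Zhai, B.~P\'oczos, and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.

\bibitem{JGH} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.

\bibitem{JCD} L.~Jiang, Y.~Chen, and L.~Ding. Algorithmic regularization in model-free overparametrized asymmetric matrix factorization. arXiv:2203.02839, 2022.

\bibitem{Kunin} D.~Kunin, A.~Ravent\'os, C.~Domin\'e, F.~Chen, D.~Klindt, A.~Saxe, and S.~Ganguli. Get rich quick: exact solutions reveal how unbalanced initializations promote rapid feature learning. \emph{NeurIPS}, 2024. arXiv:2406.06158.

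\bibitem{MBB} S.~Martin, F.~Bach, and G.~Biroli. Silent alignment in two-layer linear networks: A high-dimensional perspective. arXiv:2610.29864, 2026.

\bibitem{SMG} A.~Saxe, J.~McClelland, and S.~Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. \emph{ICLR}, 2014.

\bibitem{TFHV} S.~Tarmoun, G.~Fran\c{c}a, B.~Haeffele, and R.~Vidal. Understanding the dynamics of gradient flow in overparameterized linear models. \emph{ICML}, 2021.

\bibitem{TAJ} Z.~Tu, S.~Aranguri, and A.~Jacot. Mixed dynamics in linear networks: Unifying the lazy and active regimes. \emph{NeurIPS}, 2024. arXiv:2405.17580.

\bibitem{vHA} J.~L. van Hemmen and T.~Ando. An inequality for trace ideals. \emph{Communications in Mathematical Physics}, 76, 1980.

\bibitem{Ver} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

\bibitem{YD} T.~Ye and S.~S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. \emph{NeurIPS}, 2021. arXiv:2106.14289.

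\bibitem{ZP} S.~Zhang and G.~Peyr\'e. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

\end{thebibliography}

\newpage
\appendix

\noindent The appendix contains the complete proofs.
\begin{itemize}
\item Section \ref{app:prelim} fixes the notation and the event on which we work.
\item Section \ref{app:mixed} proves Theorem \ref{thm:mixed}.
\item Section \ref{app:phase} proves Theorem \ref{thm:phase}, first in the lazy regime and then in the active regime.
\end{itemize}

\section{Preliminaries}\label{app:prelim}

\subsection{Convention and Notation}

\textbf{Matrices.} We write $s_i(X)$ for the $i$-th largest singular value and $\langle X,X'\rangle=\operatorname{tr}(X^TX')$. For symmetric matrices, $\pm X\preceq X'$ means that $X'-X$ and $X'+X$ are positive semidefinite. Weyl's inequality is $|s_i(X)-s_i(X')|\le\|X-X'\|$. The Eckart--Young theorem says that $\sum_{i>K}s_i(X)^2\le\|X-X'\|_F^2$ whenever $X'$ has rank at most $K$. See \cite{Bhatia}.

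\medskip\noindent
\textbf{Constants.} In the proof of Theorem \ref{thm:phase}, $d$ is large and $O(\cdot)$, $o(\cdot)$ refer to $d\to\infty$. For matrices they are meant in operator norm. They depend only on the fixed data of the theorem, including the sequence $\eta=\eta(d)$, and never on the step $t$.

\subsection{Initialization}

Let
\[
Z=[W_1,W_2^T],\qquad G=Z^TZ=\begin{pmatrix}C_1&A_\theta^T\\A_\theta&C_2\end{pmatrix},\qquad \tau=\sigma^2w,\qquad \varepsilon=7\sqrt{d/w}.
\]
For $n\le w$, all singular values of a $w\times n$ standard Gaussian matrix lie within $\sqrt n+r$ of $\sqrt w$, with probability at least $1-2e^{-r^2/2}$ \cite[Corollary 5.35]{Ver}. Take $n=d_{in}+d_{out}\le2d$, $r=\sqrt{2d}$ and $w\ge200d$. The singular values of $Z(0)/\sqrt\tau$ are then within $x=\sqrt{8d/w}\le\frac15$ of $1$, and $2x+x^2\le\varepsilon$. So with probability at least $1-2e^{-d}$,
\begin{equation}\label{eq:event}
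\|G(0)-\tau I\|\le\varepsilon\tau,\qquad\text{where }\varepsilon\le\tfrac12 .
\end{equation}
The rest of the paper is deterministic and assumes \eqref{eq:event}.

\section{Proof of Theorem \ref{thm:mixed}}\label{app:mixed}

The flow \eqref{eq:GF} reads $\partial_tZ=ZM$, and $MJ+JM=0$, where
\[
M=-\begin{pmatrix}0&\nabla C(A_\theta)^T\\\nabla C(A_\theta)&0\end{pmatrix},\qquad J=\begin{pmatrix}I_{d_{in}}&0\\0&-I_{d_{out}}\end{pmatrix}.
\]
Let $\Phi$ solve the linear equation $\partial_t\Phi=\Phi M$ with $\Phi(0)=I$. Then $Z=Z(0)\Phi$. Since $M$ is symmetric, $\partial_t(\Phi J\Phi^T)=\Phi(MJ+JM)\Phi^T=0$, so $\Phi J\Phi^T=J$. Hence $\Phi^{-1}=J\Phi^TJ$, which gives $\Phi^TJ\Phi=J$ as well. With $G_0=G(0)$, we obtain
\begin{equation}\label{eq:congruence}
G=\Phi^TG_0\Phi,\qquad GJG-\tau^2J=\Phi^T(G_0JG_0-\tau^2J)\Phi .
\end{equation}

By \eqref{eq:event} we have $\|G_0JG_0-\tau^2J\|\le(2\varepsilon+\varepsilon^2)\tau^2\le\frac52\varepsilon\tau^2$ and $\tau I\preceq2G_0$. Therefore
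\[
\pm(GJG-\tau^2J)\preceq5\varepsilon\tau\,G
\]
holds at time $0$, and by \eqref{eq:congruence} at every time. The diagonal blocks of $GJG-\tau^2J$ are $C_1^2-\hat C_1^2$ and $\hat C_2^2-C_2^2$, so
\begin{equation}\label{eq:squares}
\pm(C_i^2-\hat C_i^2)\preceq5\varepsilon\tau\,C_i,\qquad i=1,2 .
\end{equation}

Let $v$ be a unit eigenvector of $C_i-\hat C_i$, with eigenvalue $\mu$. Since $C_i^2-\hat C_i^2=C_i(C_i-\hat C_i)+(C_i-\hat C_i)\hat C_i$,
\[
|\mu|\,v^T(C_i+\hat C_i)v=|v^T(C_i^2-\hat C_i^2)v|\le5\varepsilon\tau\,v^TC_iv .
\]
As $\hat C_i$ is positive definite, $|\mu|\le5\varepsilon\tau=35\sigma^2\sqrt{wd}$. This is the first inequality of the theorem.

For the second, note that $5\varepsilon\tau\le\frac52\tau$. Moreover \eqref{eq:squares} and $\hat C_1^2\succeq\tau^2I$ give $\tau^2\le\|C_1\|^2+\frac52\tau\|C_1\|$, which forces $\tau\le3\|C_1\|$. \qed

\section{Gradient Descent Dynamics and Proof of Theorem \ref{thm:phase}}\label{app:phase}

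We rescale so that the signal has size of order one:
\[
U=\frac{W_2^T}{\sqrt d},\quad V=\frac{W_1}{\sqrt d},\quad Y^*=\frac{A^*}d,\quad N=\frac Ed,\quad h=\frac{2\eta}d,\quad \lambda=\frac{\sigma^2w}d=d^{-\Delta}.
\]
The test error is then $\|U^TV-Y^*\|_F^2$. Let $Y=Y^*+N$ be the target and $R=Y-U^TV$ the residual. Marking the next iterate with a $+$, one step of GD is
\begin{equation}\label{eq:GD}
U^+=U+hVR^T,\qquad V^+=V+hUR,
\end{equation}
and multiplying out gives
\begin{equation}\label{eq:R}
R^+=R-h(U^TUR+RV^TV)-h^2RV^TUR .
\end{equation}
We have $\varepsilon=o(1)$ because $\gamma_w>1$, and $\sigma^4w=o(1)$ because $2\gamma_{\sigma^2}+\gamma_w<0$. So at step $0$, \eqref{eq:event} gives
\begin{equation}\label{eq:init}
[V,U]^T[V,U]=\lambda I+o(\lambda),\qquad \|U^TV\|_F\le\sqrt d\,\varepsilon\lambda=7\sigma^2\sqrt w=o(1).
\end{equation}

\subsection{Lazy Regime}

Here $\lambda\to\infty$ and $h\lambda\to0$. Let $\|\cdot\|_\bullet$ stand for either the operator or the Frobenius norm. We show by induction that, for both norms,
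\[
\|R(t)\|_\bullet\le(1-h\lambda)^t\|R(0)\|_\bullet\qquad\text{and}\qquad\|U(t)\|,\|V(t)\|\le2\sqrt\lambda .
\]
This is true at step $0$. Suppose that it holds up to step $t$. By \eqref{eq:GD}, up to step $t+1$ each of $U$ and $V$ has moved in operator norm by at most
\[
2h\sqrt\lambda\sum_{k\le t}\|R(k)\|\le\frac{2\|R(0)\|}{\sqrt\lambda}=O(\lambda^{-1/2}).
\]
So $U^TU$ and $V^TV$ equal $\lambda I+o(\lambda)$ up to step $t+1$. At step $t$, both $R$ and $U^TV=Y-R$ are $O(1)$, and $h^2=o(h\lambda)$. Thus \eqref{eq:R} gives
\begin{equation}\label{eq:lazystep}
\|R(t+1)-(1-2h\lambda)R(t)\|_\bullet\le o(h\lambda)\,\|R(t)\|_\bullet ,
\end{equation}
which closes the induction.

Put $\rho=1-(1-2h\lambda)^t\in[0,1]$. Summing the errors in \eqref{eq:lazystep},
\[
\|R(t)-(1-\rho)R(0)\|_F\le o(h\lambda)\sum_{k<t}(1-h\lambda)^k\|R(0)\|_F\le o(1)\,\rho\,\|R(0)\|_F .
\]
By \eqref{eq:init}, $\|R(0)-Y\|_F=o(1)$, and $\|R(0)\|_F=O(\|N\|_F)$ because $\|N\|_F\ge c_1$. Hence at step $t$ the matrix $U^TV-Y^*=N-R$ equals $\rho N-(1-\rho)Y^*$, up to an error of Frobenius norm $o(1+\rho\|N\|_F)$. Now let
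\[
m^2=\rho^2\|N\|_F^2+(1-\rho)^2\|Y^*\|_F^2\ \ge\ \tfrac12\min\{\|N\|_F^2,\|Y^*\|_F^2\}\ \ge\ \tfrac12\min\{c_1^2,a_1^2\}.
\]
The error above is $o(m)$, and the cross term satisfies $|\langle Y^*,N\rangle|\le Ka_1\|N\|=o(m^2)$. The test error is therefore $(1+o(1))m^2$, uniformly in $t$. This proves the lazy half of Theorem \ref{thm:phase}. \qed

\subsection{Active Regime}

Here $\lambda\to0$ and $h\to0$. Put $a=a_K$, $\ell=a^{-1}\log(1/\lambda)$ and $T=2L\log d$, so that the window \eqref{eq:window} is $\ell\le ht\le T$. We will use that
\[
T\|N\|\to0,\qquad T\sqrt\lambda\to0,\qquad e^{o(T)}=\lambda^{-o(1)}.
\]

Multiplying $U$ and $V$ on the right by orthogonal matrices, and rotating $Y^*$ and $N$ accordingly, preserves \eqref{eq:GD}, \eqref{eq:init} and the test error. So we may assume that $Y=\diag(\Lambda,\Gamma)$ is the diagonal matrix of its singular values, with the $K$ largest in $\Lambda$. By Weyl and Eckart--Young,
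\[
\Lambda=\diag(a_1,\dots,a_K)+o(1),\qquad\|\Gamma\|\le\|N\|,\qquad\|\Gamma\|_F\le\|N\|_F .
\]
Split $U=[\Us,\Un]$ and $V=[\Vs,\Vn]$ into $K$ signal columns and $d-K$ noise columns, and let $\Rs=\Lambda-\Us^T\Vs$. Then \eqref{eq:GD} becomes
\begin{align}
\Un^+&=(I-hVV^T)\Un+h\Vn\Gamma, & \Vn^+&=(I-hUU^T)\Vn+h\Un\Gamma,\label{eq:noise}\\
\Us^+&=\Us+h\Vs\Rs^T-h\Vn\Vn^T\Us, & \Vs^+&=\Vs+h\Us\Rs-h\Un\Un^T\Vs.\label{eq:signal}
\end{align}
Following \cite{YD}, we set
\[
P=\tfrac12(\Us+\Vs),\qquad Q=\tfrac12(\Us-\Vs),\qquad S=\Lambda-P^TP,\qquad\Omega=P^TQ-Q^TP,
\]
so that $\Rs=S+Q^TQ+\Omega$. By \eqref{eq:init}, both $P^TP$ and $Q^TQ$ start at $\frac\lambda2I+o(\lambda)$.

The first lemma says that only $P$ can become large.

\begin{lemma}\label{lem:small}
At every step with $ht\le T$,
\[
\|\Un\|,\|\Vn\|\le2\sqrt\lambda,\qquad\|P\|^2\le2a_1,\qquad\|Q\|_F\le\lambda^{1/3}.
\]
\end{lemma}

\begin{proof}
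The bounds hold at step $0$. Suppose that they hold up to step $t$, with $h(t+1)\le T$. At these steps $U$ and $V$ are $O(1)$. The half-sum and half-difference of the equations \eqref{eq:signal} are
\begin{align}
P^+&=P+h(PS+PQ^TQ+Q\Omega)+O(h\lambda)=P(I+hS)+O(h\lambda^{2/3}),\label{eq:P}\\
Q^+&=Q-hF+O(h\lambda),\qquad\text{where }F=QS+QQ^TQ+P\Omega.\label{eq:Q}
\end{align}
We check the three bounds at step $t+1$.

\emph{Noise columns.} The matrices $I-hVV^T$ and $I-hUU^T$ have norm at most $1$. By \eqref{eq:noise}, each step multiplies $\max\{\|\Un\|,\|\Vn\|\}$ by at most $1+h\|N\|$. This maximum is thus at most $e^{T\|N\|}(1+o(1))\sqrt\lambda\le2\sqrt\lambda$.

\emph{Half-sum.} Inserting \eqref{eq:P} into the definition of $S$, and using $P^TP=\Lambda-S$, we get
\begin{equation}\label{eq:S}
S^+=(I-h\Lambda)S(I-h\Lambda)+2hS^2+O(h^2+h\lambda^{2/3}).
\end{equation}
The last term has norm at most $ha\kappa$ for some $\kappa=o(1)$. Also $S^2\succeq0$ and $(I-h\Lambda)^2\preceq(1-ha)I$. So $S\succeq-\kappa I$ implies $S^+\succeq-\kappa I$. Since $S(0)\succeq0$, we have $S\succeq-\kappa I$ up to step $t+1$, and therefore $\|P\|^2\le a_1+o(1)$.

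\emph{Half-difference.} The antisymmetric part of $P^TQ$ is $\Omega/2$, so
\[
\langle Q,P\Omega\rangle=\langle P^TQ,\Omega\rangle=\tfrac12\|\Omega\|_F^2\ge0 .
\]
Together with $S\succeq-\kappa I$, this gives $\langle Q,F\rangle\ge-\kappa\|Q\|_F^2$. Since $\|F\|_F=O(\|Q\|_F)$, expanding $\|Q-hF\|_F^2$ in \eqref{eq:Q} yields
\[
\|Q^+\|_F\le(1+o(h))\|Q\|_F+O(h\lambda),
\]
where we used that the error term has only $K$ columns. Hence
\[
\|Q(t+1)\|_F\le e^{o(T)}\,O(\sqrt\lambda+T\lambda)\le\lambda^{1/2-o(1)}\le\lambda^{1/3}.\qedhere
\]
\end{proof}

In particular, $U$ and $V$ are $O(1)$ and \eqref{eq:P} holds whenever $ht\le T$. The perturbation $\lambda^{2/3}$ in \eqref{eq:P} is negligible next to the initial size $\lambda^{1/2}$ of $P$. This is why the signal is learned for every $\Delta>0$.

\begin{lemma}\label{lem:signal}
At every step with $\ell\le ht\le T$, we have $\|\Rs\|=O(\sqrt\lambda)$.
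\end{lemma}

\begin{proof}
\emph{Growth.} Let $p=s_K(P)$. Since $(I-hP^TP)^{-1}=I+O(h)$, we can factor
\begin{equation}\label{eq:factor}
P(I+hS)=P(I-hP^TP)\,\big(I+h\Lambda+O(h^2)\big).
\end{equation}
The map $x\mapsto x-hx^3$ is increasing on $[0,\sqrt{2a_1}]$, so the smallest singular value of $P(I-hP^TP)$ is $p(1-hp^2)$. By \eqref{eq:P},
\[
p^+\ge p(1-hp^2)(1+ha-o(h))-O(h\lambda^{2/3}).
\]
If $p^{-2}\le4/\lambda$, the last term is $o(h)p$. In that case $p^+\ge p\,(1+h(a-p^2)-o(h))$, and so
\[
(p^+)^{-2}\le p^{-2}\big(1-2h(a-p^2)+o(h)\big)\le(1-1.8\,ah)\,p^{-2}+2h .
\]
Starting from $p(0)^{-2}\le3/\lambda$, we obtain by induction
\[
p(t)^{-2}\le\frac3\lambda\,e^{-1.8\,aht}+\frac1{0.9\,a}\le\frac4\lambda .
\]
For $ht\ge0.6\,\ell$ the exponential term is at most $3\lambda^{0.08}$, so $p^2\ge0.9\,a-o(1)$.

\emph{Contraction.} Since $Q=o(1)$, it follows that $\Us^T\Us\succeq0.8\,aI$ and $\Vs^T\Vs\succeq0.8\,aI$ for $ht\ge0.6\,\ell$. Up to $O(h\lambda)$, the equations \eqref{eq:signal} have the form \eqref{eq:GD}. So, as in \eqref{eq:R},
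\[
\Rs^+=\big(\tfrac12I-h\Us^T\Us\big)\Rs+\Rs\big(\tfrac12I-h\Vs^T\Vs\big)+O(h^2\|\Rs\|)+O(h\lambda).
\]
Thus $\|\Rs^+\|\le(1-1.5\,ah)\|\Rs\|+O(h\lambda)$. Once $ht\ge\ell$, this recursion has run for at least $0.4\,\ell/h-1$ steps from a value $O(1)$. Therefore
\[
\|\Rs\|=O(e^{-0.6\,a\ell}+\lambda)=O(\lambda^{0.6}).\qedhere
\]
\end{proof}

\subsection{Analysis of Testing Error}

Let $\ell\le ht\le T$ and $B=\Un^T\Vn$. We decompose
\[
U^TV-Y^*=\begin{pmatrix}-\Rs&\Us^T\Vn\\\Un^T\Vs&B\end{pmatrix}+\big(\diag(\Lambda,0)-Y^*\big).
\]
The second matrix has rank at most $2K$. It also equals $N-\diag(0,\Gamma)$, so its operator norm is at most $2\|N\|$ and its Frobenius norm is $O(\|N\|)$. In the first matrix, the three blocks other than $B$ have rank at most $K$. By Lemmas \ref{lem:small} and \ref{lem:signal}, their operator norms, and hence their Frobenius norms, are $O(\sqrt\lambda)$.

It remains to bound $B$. Put $\beta=1+\|N\|_F+\|B\|_F$. By \eqref{eq:noise},
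\[
\Un^+-\Un=h\Vn(\Gamma-B^T)-h\Vs\Vs^T\Un,\qquad \Vn^+-\Vn=h\Un(\Gamma-B)-h\Us\Us^T\Vn .
\]
In each increment the last term has rank at most $K$. So by Lemma \ref{lem:small}, both increments have Frobenius norm $O(h\sqrt\lambda\,\beta)$. Since
\[
B^+-B=(\Un^+-\Un)^T\Vn^++\Un^T(\Vn^+-\Vn),
\]
we get $\beta^+\le(1+O(h\lambda))\beta$ at every step before $t$. As $\lambda T\to0$,
\[
\|B(t)\|_F-\|B(0)\|_F=\beta(t)-\beta(0)\le O(\lambda T)\,\beta(0).
\]
By \eqref{eq:init}, $\|B(0)\|_F\le7\sigma^2\sqrt w=o(1)$. Collecting the terms, and using $\lambda^2T^2=o(\lambda)$,
\[
\|U^TV-Y^*\|_F^2=O\big(\sigma^4w+\lambda+\|N\|^2+\lambda^2T^2\|N\|_F^2\big).
\]
In the original variables this is the active bound of Theorem \ref{thm:phase}. If $\|E\|=O(\sqrt d)$, then $\|N\|^2=O(1/d)$ and $\|N\|_F^2\le d\|N\|^2=O(1)$, so the bound reduces to $O(\sigma^4w+\lambda+1/d)$. \qed

\end{document}
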